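# Optimal Convergence Factors for Absolute Value Equations with Singular Values above One: One Second-Order Cone versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast absolute value equations associated with second-order cones, $Ax-|x|=b$, can be solved by matrix–vector products. The singular values of $A$ lie in a known interval $[s,L]$ with $1<s<L$, and the dimension is unrestricted. Cost is counted in rounds, each consisting of a fixed number (at least two) of simultaneous products. For symmetric $A$ and one cone, the best worst-case error factor per round is $e^{-\tau}$, where $\tau>0$ solves $s^2\cosh^2\tau-L^2\sinh^2\tau=1$. For two or more cones, the equation becomes $s\cosh\tau-L\sinh\tau=1$. As $s\to1$ with $L$ fixed, the cost per digit therefore grows like $(s-1)^{-1/2}$ for one cone and like $(s-1)^{-1}$ for two. The lower bounds hold for all adaptive randomized methods, and explicit algorithms attain both factors.

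**Keywords:** absolute value equation; second-order cone; matrix–vector complexity; lower bound; optimal convergence factor

## 1. Introduction

We study the absolute value equations associated with second-order cones (SOCAVEs)

$$Ax-|x|=b, \tag{1}$$

with $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The absolute value is taken blockwise with respect to

$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r},\qquad \mathcal K^{n_i}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n_i-1}:\|x_2\|\le x_1\}.$$

These equations were introduced in [1]. When every $n_i=1$, they are the ordinary absolute value equations (AVEs) of [2]. The solution exists and is unique if all singular values of $A$ exceed one [2,3].

Gao, Liu, Zou and Wang [4] proposed a modified spectral conjugate gradient (MSCG) method for (1). It stores a few vectors and uses only values of $F(x)=Ax-|x|-b$. They proved convergence to the unique solution when $A$ is symmetric and $A-I$ is positive definite, without giving a rate. Their analysis, like that of [5], is written for $r=1$, because it carries over to products of cones. We ask how fast any method based on values of $F$ can be under the weaker singular value condition, and whether the case $r=1$ remains representative.

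On the algorithmic side, ref. [6] gave an inverse-free dynamical system for AVEs driven by $A^\top F$, and ref. [7] proved rates for a projection method on monotone AVEs. Ref. [8] developed a Krylov method for complementarity problems over one cone, using the fact that the solution satisfies a linear system with an unknown scalar parameter.

For linear systems, deterministic lower bounds go back to [9], and the Chebyshev estimates for indefinite matrices can be found in [10]. Building on [11], ref. [12] proved that randomized methods need $\Omega(\kappa\log(1/\varepsilon))$ products at condition number $\kappa$, with a constant within a factor of about four of the known upper bound. Ref. [13] gave a shorter proof of this order. Since the condition number of $F$ is at most $(L+1)/(s-1)$, one expects the order $L/(s-1)$ for (1). To our knowledge, neither the exact rate nor its dependence on $r$ has been determined.

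Our results concern the worst case over all dimensions, with singular values in a known interval $[s,L]$, $1<s<L$. Rates are measured per round of at least two simultaneous products.

(i) For symmetric $A$ and every $r\ge2$, the optimal convergence factor is
$$\rho_2=\frac{1+\sqrt{1+L^2-s^2}}{L+s}.$$
A short recurrence attains it. If products with $A^\top$ are available, $\rho_2$ is also optimal for general $A$ and every $r\ge1$.

(ii) For symmetric $A$ and $r=1$, the optimal factor is strictly smaller:
$$\rho_1=\frac{\sqrt{L^2-1}-\sqrt{s^2-1}}{\sqrt{L^2-s^2}}.$$

(iii) The number of cones also matters under the hypotheses of [4]. If $A$ is symmetric with eigenvalues in $\{s,L\}$, one round determines the solution when $r=1$. When $r\ge2$, only linear convergence is possible, and we find the optimal factor.

Section 2 fixes the model of computation. Sections 3 and 4 present and analyze the algorithms. Section 5 constructs the worst-case examples and proves the main result, Theorem 3. Section 6 concludes.

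## 2. Preliminaries

A block $x=(x_1,x_2)$ has the spectral decomposition $x=\lambda_+\mu_++\lambda_-\mu_-$, where

$$\lambda_\pm=x_1\pm\|x_2\|,\qquad \mu_\pm=\tfrac12\,(1,\pm x_2/\|x_2\|).$$

If $x_2=0$, any unit vector replaces $x_2/\|x_2\|$. Then $|x|=|\lambda_+|\mu_++|\lambda_-|\mu_-$. In particular, $|x|=\pm x$ when $\pm x$ lies in the cone.

**Lemma 1.** *(a) For all $x,y$, we have $\||x|-|y|\|\le\|x-y\|$.*

*(b) Let $r=1$ and $e=(1,0,\dots,0)^\top$. For each $x$ there are $t\in[-1,1]$ and $\alpha\in\mathbb R$ with $|x|=tx+\alpha e$.*

**Proof.** Part (a) is Lemma 1 of [4], applied to each block. For (b), the second component of $|x|$ is $tx_2$ with $t=(|\lambda_+|-|\lambda_-|)/(\lambda_+-\lambda_-)$. If $x_2=0$, take $t=0$. □

Throughout, $1<s<L$ and

$$p=\frac{L+s}{2},\qquad m=\frac{L-s}{2}.$$

We use three classes of square matrices:

- $\mathcal G$: all singular values lie in $[s,L]$;
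- $\mathcal S$: the symmetric members of $\mathcal G$;
- $\mathcal T$: the symmetric matrices with eigenvalues in $\{s,L\}$.

For $A\in\mathcal G$, the map $x\mapsto A^{-1}(|x|+b)$ is a contraction, so (1) has a unique solution $\bar x$.

**Definition 1.** *A $k$-round method of width $\omega$ knows $\mathcal K$, $b$, $s$, $L$ and the class containing $A$. In each round it selects at most $\omega$ products $Av$ or $A^\top v$ and then receives their values. After $k$ rounds it returns a point $\hat x$. Its choices may be any measurable functions of the earlier answers and a random seed.*

Arithmetic is exact, and only products are counted. Since $Av=F(v)+|v|+b$, evaluating $F$ is equivalent to multiplying by $A$. Thus the MSCG method has width one, with one round per evaluation.

**Definition 2.** *For a class $\mathcal A$, the optimal relative error is*

$$\mathcal E_k^\omega(\mathcal A,r)=\sup_{\mathcal K}\ \inf_{\text{methods}}\ \sup_{A\in\mathcal A,\ b\ne0}\frac{\mathbb E\|\hat x-\bar x\|}{\|\bar x\|},$$

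*where $\mathcal K$ ranges over products of $r$ second-order cones of arbitrary dimensions, and the methods have $k$ rounds and width $\omega$.*

Define $\tau_1,\tau_2,\tau_3>0$ by

$$s^2\cosh^2\tau_1-L^2\sinh^2\tau_1=1,\qquad s\cosh\tau_2-L\sinh\tau_2=1,\qquad \cosh\tau_3=\frac{sL-1}{L-s}, \tag{2}$$

and put $\rho_i=e^{-\tau_i}$. The first equation gives $\sinh^2\tau_1=(s^2-1)/(L^2-s^2)$, and the second is equivalent to $p\rho_2^2-m=\rho_2$. These yield the formulas in Section 1.

**Proposition 1.** *We have $\rho_1<\rho_2$, and*

$$\sqrt{\frac{L^2-s^2}{s^2-1}}\le\frac1{\tau_1}\le\sqrt{\frac{L^2-1}{s^2-1}},\qquad \frac{\sqrt{L^2-s^2+1}}{s-1}\le\frac1{\tau_2}\le\frac{L}{s-1}.$$

**Proof.** The function $s^2\cosh^2\tau-L^2\sinh^2\tau$ decreases for $\tau>0$. At $\tau_2$ it equals $s\cosh\tau_2+L\sinh\tau_2>1$, so $\tau_1>\tau_2$. The first pair of bounds is $\tanh\tau_1\le\tau_1\le\sinh\tau_1$. Finally, $\psi(\tau)=s\cosh\tau-L\sinh\tau$ decreases from $s$ to $1$ on $[0,\tau_2]$ and satisfies $\psi'=-\sqrt{L^2-s^2+\psi^2}$. The mean value theorem gives the second pair. □

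## 3. The Algorithms

The MSCG method need not converge on $\mathcal S$. For $n=1$, $A=-2$, $b=0$ and $x_0=1$, it produces $x_{k+1}=(1+3\alpha)x_k$ with a constant step size $\alpha>0$. We therefore use other methods for the upper bounds.

The first applies to every $A\in\mathcal G$ and every $r$.

> **Algorithm 1** (Lagged recurrence).
>
> **Step 0.** Choose $\ell\in\{1,2\}$. Let $\rho\in(0,1)$ solve $p\rho^\ell-m=\rho^{\ell-1}$, and put $\nu=\rho^\ell$ and $\beta=m\nu/p$. Set $x_j=d_j=0$ for $j\le0$, $u_j=0$ for $j<0$, $u_0=b$ and $k=1$.
>
> **Step 1.** Compute
> $$g_k=u_{k-1}-Ax_{k-\ell}-\nu^2\,(u_{k-1-2\ell}-Ax_{k-2\ell}).$$
>
> **Step 2.** Compute
> $$d_k=2\beta d_{k-\ell}-\beta^2d_{k-2\ell}+p^{-2}A^\top g_k.$$
>
> **Step 3.** Set $x_k=x_{k-\ell}+d_k$ and $u_k=|x_k|+b$. Increase $k$ by one and return to Step 1.

**Remark 1.** *For $\ell=2$, we have $\rho=\rho_2$. The products $A^\top g_k$ and $Ax_{k-1}$ can then be requested together, so $x_k$ costs $k$ rounds of width two. For $\ell=1$, we have $\rho=(L-s+2)/(L+s)$, and $x_k$ costs at most $2k$ single products. Both versions store a fixed number of vectors, and for symmetric $A$ they can be implemented with values of $F$.*

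The second method is for $A\in\mathcal S$ and $r=1$. It exploits Lemma 1(b), in the spirit of [8].

> **Algorithm 2** (Block Krylov method for one cone).
>
> **Step 1.** In $k$ rounds of width two, compute $A^ib$ and $A^ie$ for $1\le i\le k$. This determines $A$ on $\mathcal V=\operatorname{span}\{A^ib,A^ie:0\le i<k\}$.
>
> **Step 2.** Let $\Pi$ be the orthogonal projector onto $A\mathcal V$. Return the point $\hat x\in\mathcal V$ satisfying
> $$A\hat x=\Pi(|\hat x|+b). \tag{3}$$

The map $x\mapsto A^{-1}\Pi(|x|+b)$ is a contraction of $\mathcal V$ and can be evaluated without further products. Hence Step 2 is well defined.

The third method is for $A\in\mathcal T$. It is a shifted Peaceman–Rachford iteration; see [14] for the splitting and [15] for optimized shifts.

> **Algorithm 3** (Splitting method for two eigenvalues).
>
> **Step 0.** Put $\theta_\lambda=\operatorname{artanh}(1/\lambda)$, $a=\tanh\frac{\theta_s+\theta_L}{2}$ and $x_0=0$.
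>
> **Step 1.** For $k=1,2,\dots$, use one product to compute
> $$y_k=\frac{\rho_3}{m}(pI-A)\big(|x_{k-1}|-ax_{k-1}+b\big)+ab,\qquad x_k=\frac{y_k+a|y_k|}{1-a^2}.$$

## 4. Convergence Analysis

We analyze Algorithm 1 by a small-gain argument in an exponentially weighted norm, a standard technique in the control-theoretic study of iterations [16]. The coefficients of the algorithm come from the following cubic.

**Lemma 2.** *Let $m/p<\nu<1$, $s<\lambda<L$ and*

$$\Delta(v)=\lambda^2v(1-\nu v)+(\nu-v)(p-mv)^2.$$

*Then $\Delta$ has no zero in the closed unit disc, and*

$$|\Delta(v)|\ge\lambda(p\nu-m)\,|1-v^2|\qquad\text{for }|v|=1. \tag{4}$$

**Proof.** Put $P=p-mv$, $Q=1-\nu v$ and $\Psi(v)=\Delta(v)/(vP)$. On the unit circle, $\nu-v=-v\overline Q$, so

$$\Psi=\frac{\lambda^2}{|P|^2}\,Q\overline P-\overline QP.$$

Since $\operatorname{Im}(Q\overline P)=-(p\nu-m)\operatorname{Im}v$, we obtain

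$$\operatorname{Im}\Psi(v)=-(p\nu-m)\Big(1+\frac{\lambda^2}{|P|^2}\Big)\operatorname{Im}v. \tag{5}$$

Now (4) follows from $|\Delta|\ge|P|\,|\operatorname{Im}\Psi|$, $\ |P|+\lambda^2/|P|\ge2\lambda$ and $|1-v^2|=2|\operatorname{Im}v|$.

Moreover,

$$\Psi(1)=\frac{(1-\nu)(\lambda^2-s^2)}{s}>0,\qquad \Psi(-1)=-\frac{(1+\nu)(L^2-\lambda^2)}{L}<0.$$

Together with (5), this shows that $\Psi$ does not vanish on the circle and has winding number $-1$. Its only pole in the disc is the simple pole at $0$. By the argument principle, it has no zero there. □

Let $z$ denote the lag operator, $(z\xi)_j=\xi_{j-1}$.

**Lemma 3.** *Take $\ell,\rho,\nu$ from Algorithm 1, and let $\lambda\in[s,L]$ and $k\ge0$. Suppose that real sequences $(\xi_j)_{j\le k}$ and $(\eta_j)_{j\le k}$ satisfy $\xi_j=c$ and $\eta_j=\lambda c$ for all $j<0$, and*

$$\big[\lambda^2z^\ell(1-\nu^2z^\ell)+(1-z^\ell)(p-m\nu z^\ell)^2\big]\xi=\lambda z(1-\nu^2z^{2\ell})\eta. \tag{6}$$

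*Then*

$$\sum_{j\le k}\rho^{-2j}\xi_j^2\le\sum_{j\le k-1}\rho^{-2j}\eta_j^2. \tag{7}$$

**Proof.** For fixed $c,\eta_0,\dots,\eta_{k-1}$, Equation (6) determines $\xi_0,\dots,\xi_k$ as polynomials in $\lambda$. By continuity, we may assume $s<\lambda<L$.

Both sequences belong to the Hilbert space with squared norm $\sum_{j\le k}\rho^{-2j}|\xi_j|^2$. On this space $w=\rho z$ is a contraction, and $\|w\eta\|^2$ is the right side of (7). Multiplying (6) by $\nu$ and using $\nu/\rho=p\nu-m$ gives

$$\Delta(w^\ell)\,\xi=\lambda(p\nu-m)(1-w^{2\ell})\,w\eta.$$

By Lemma 2, the function $\lambda(p\nu-m)(1-v^2)/\Delta(v)$ is analytic near the closed unit disc and bounded by one on it. Von Neumann's inequality, applied to the contraction $w^\ell$, gives $\|\xi\|\le\|w\eta\|$. □

**Theorem 1.** *For every $A\in\mathcal G$ and every $r$, Algorithm 1 satisfies*

$$\|x_k-\bar x\|\le\frac{L}{\sqrt{1-\rho^2}}\,\rho^{k+1}\|\bar x\|.$$

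**Proof.** Steps 1–3 give

$$(1-z^\ell)(p-m\nu z^\ell)^2x=A^\top\big[z(1-\nu^2z^{2\ell})u-z^\ell(1-\nu^2z^\ell)Ax\big].$$

By the initialization, this also holds at all nonpositive indices. The constant sequences $\bar x$ and $\bar u=A\bar x=|\bar x|+b$ satisfy the same relation.

Expand $x_j-\bar x$ in the right singular vectors of $A$, and $u_j-\bar u$ in the left singular vectors. Each pair of coordinate sequences satisfies the hypotheses of Lemma 3. Summing (7) over the coordinates yields

$$\sum_{j\le k}\rho^{-2j}\|x_j-\bar x\|^2\le\sum_{j\le k-1}\rho^{-2j}\|u_j-\bar u\|^2.$$

For $j\ge0$, Lemma 1(a) gives $\|u_j-\bar u\|\le\|x_j-\bar x\|$. Cancelling these terms leaves

$$\rho^{-2k}\|x_k-\bar x\|^2\le\sum_{j<0}\rho^{-2j}\|A\bar x\|^2\le\frac{\rho^2L^2}{1-\rho^2}\|\bar x\|^2.\qquad\square$$

**Theorem 2.** *Let $r=1$ and $k\ge1$. For $A\in\mathcal S$, Algorithm 2 satisfies*

$$\|\hat x-\bar x\|\le\frac{2L}{\sqrt{s^2-1}}\,\rho_1^{k-1}\|\bar x\|.$$

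*For $A\in\mathcal T$, one round of width two determines $\bar x$.*

**Proof.** By (3),

$$A(\hat x-\bar x)=\Pi(|\hat x|-|\bar x|)-(I-\Pi)A\bar x.$$

The two terms on the right are orthogonal. Lemma 1(a) therefore gives

$$\sqrt{s^2-1}\,\|\hat x-\bar x\|\le\|(I-\Pi)A\bar x\|\le L\operatorname{dist}(\bar x,\mathcal V). \tag{8}$$

By Lemma 1(b), $(A-tI)\bar x=b+\alpha e$ with $|t|\le1$. Let $j=\lfloor k/2\rfloor$, let $T_j$ be the Chebyshev polynomial, and put

$$\chi(\lambda)=\frac{L^2+s^2-2\lambda^2}{L^2-s^2},\qquad P(\lambda)=\frac{T_j(\chi(\lambda))}{T_j(\chi(t))}.$$

Then $1-P(\lambda)=Q(\lambda)(\lambda-t)$ for a polynomial $Q$ of degree less than $k$. Hence

$$\bar x-P(A)\bar x=Q(A)(b+\alpha e)\in\mathcal V.$$

On the spectrum of $A$ we have $|\chi|\le1$, while $\chi(t)\ge\chi(1)=\cosh2\tau_1$. Thus $\|P(A)\|\le1/\cosh(2j\tau_1)\le2\rho_1^{k-1}$, and (8) gives the estimate.

If $A\in\mathcal T$, then $A^2=(s+L)A-sLI$. The space $\mathcal V=\operatorname{span}\{b,e,Ab,Ae\}$ is invariant, and one round determines $A$ on it. It contains $\bar x=(A-tI)^{-1}(b+\alpha e)$. By (8), solving (3) on this space returns $\bar x$. □

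**Proposition 2.** *For every $A\in\mathcal T$ and every $r$, Algorithm 3 satisfies*

$$\|x_k-\bar x\|\le\frac{s+1}{s-1}\,\rho_3^k\|\bar x\|.$$

**Proof.** Since $\coth(\theta_s-\theta_L)=\cosh\tau_3$, we have $\rho_3=\tanh\frac{\theta_s-\theta_L}2$. The addition formula for $\tanh$ shows that $(1-a\lambda)/(\lambda-a)$ equals $\rho_3$ at $\lambda=s$ and $-\rho_3$ at $\lambda=L$. Therefore

$$\Phi:=\frac{\rho_3}{m}(pI-A)=(I-aA)(A-aI)^{-1},\qquad\|\Phi\|=\rho_3.$$

It follows that $\bar x-a|\bar x|=\Phi(|\bar x|-a\bar x+b)+ab$. The spectral decomposition also gives $x_k-a|x_k|=y_k$. With $\delta_k=x_k-\bar x$ and $f_k=|x_k|-|\bar x|$, we obtain

$$\delta_{k+1}-af_{k+1}=\Phi(f_k-a\delta_k).$$

By Lemma 1(a),

$$\|\delta_k-af_k\|^2-\|f_k-a\delta_k\|^2=(1-a^2)(\|\delta_k\|^2-\|f_k\|^2)\ge0.$$

Hence $(1-a)\|\delta_k\|\le\|\delta_k-af_k\|\le\rho_3^k(1+a)\|\bar x\|$. The claim follows from $0<a<1/s$. □

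## 5. Lower Bounds and Worst-Case Examples

In our two-cone examples, one block of the solution lies in its cone and the other lies in the negative of its cone. The absolute value then acts on the solution as $\operatorname{diag}(I,-I)$, which need not commute with $A$. For one cone, Lemma 1(b) reduces it to a scalar shift and a multiple of $e$.

The next lemma converts slow decay along a chain of subspaces into a lower bound for all methods. Hiding a chain by a rotation is the idea of [9]. The use of random rotations and many copies of one matrix follows [11–13]. Here the rotations must also preserve the cones.

Given an orthogonal decomposition of a space into blocks, call a subspace *split* if it is the direct sum of its intersections with the blocks.

**Lemma 4.** *Let $k,\omega\ge1$ and $\mathbb R^N=\mathbb R^{N_1}\times\cdots\times\mathbb R^{N_q}$. Let $D=\operatorname{diag}(\sigma_1I,\dots,\sigma_qI)$ with $\sigma_i=\pm1$, and let $G\in\mathcal G$ have order $N$. Suppose that $y\ne0$ and split subspaces $V_0\subset\cdots\subset V_k$ satisfy*

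$$(G-D)y\in V_0,\qquad GV_j+G^\top V_j\subset V_{j+1}\quad(0\le j<k). \tag{9}$$

*Let $\mathcal K$ have at least $q$ factors of dimension greater than $2\omega kN^2$. Then every $k$-round method of width $\omega$ has an instance of (1), with $b\ne0$, on which*

$$\mathbb E\|\hat x-\bar x\|\ge\frac{\operatorname{dist}(y,V_k)}{2\sqrt2\,\|y\|}\,\|\bar x\|.$$

*Its matrix is orthogonally similar to a direct sum of copies of $G$ and a block $sI$.*

**Proof.** *Construction.* Put $M=2\omega kN$ and $H=\mathbb R^{N\times M}$, with the Frobenius norm. Write $H=H_1\oplus\cdots\oplus H_q$ according to the blocks of rows, and let $G$ and $D$ act by left multiplication. Embed $H_i$ isometrically in the $i$th large factor of $\mathcal K$, orthogonally to its axis vector $a_i=(1,0,\dots,0)$.

Fix a unit vector $c\in\mathbb R^M$ and set $Y=yc^\top$. For a subspace $W\subset\mathbb R^M$, define the split subspace

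$$R(j,W)=\{vc^\top:v\in V_j\}+\{X\in H:\text{all rows of }X\text{ lie in }W\}.$$

By (9), both $G$ and $G^\top$ map $R(j,W)$ into $R(j+1,W)$.

Let $\Gamma=O(H_1)\times\cdots\times O(H_q)$. Draw $U$ uniformly from the subgroup of $\Gamma$ that fixes $R(0,\{0\})$ pointwise. Define $A_U$ as $U^\top GU$ on $H$ and as $sI$ on $H^\perp$. Put

$$x_U=U^\top Y+\sum_{i=1}^q\sigma_i\|y^{(i)}\|\,a_i,$$

where $y^{(i)}$ is the $i$th block of $y$. Then $\|x_U\|=\sqrt2\|y\|$, and the $i$th block of $x_U$ lies in $\sigma_i$ times its cone. Since $U$ commutes with $D$ and fixes $(G-D)Y$,

$$b:=A_Ux_U-|x_U|=(G-D)Y+\sum_{i=1}^q(s\sigma_i-1)\|y^{(i)}\|\,a_i.$$

This nonzero vector does not depend on $U$, and $x_U$ is the unique solution for $(A_U,b)$.

*Information available to the method.* Fix the random seed. We may assume that every round has exactly $\omega$ queries. We reveal more than the method requests, so that after $j$ rounds it knows $U^\top$ on a space $R=R(j,W)$. Initially $W=\{0\}$.

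Each disclosure about $U$ gives values of $U$ or $U^\top$ at vectors that lie in single blocks and are determined by earlier disclosures. By invariance of Haar measure, $U$ remains conditionally uniform among the elements of $\Gamma$ that agree with the revealed values.

In round $j+1$, process the components $v_i\in H_i$ of the queries one at a time. Let $v'$ be the part of $v_i$ orthogonal to $U^\top R$. It lies in $H_i$ because $R$ is split.

If $v'\ne0$, then $Uv'/\|v'\|$ is conditionally uniform on the unit sphere of $H_i\cap R^\perp$. Multiply it by an independent chi variable with $\dim(H_i\cap R^\perp)$ degrees of freedom, and add an independent standard Gaussian element of $H_i\cap R$. The result is a standard Gaussian element $Z$ of $H_i$, independent of the past, with

$$Uv_i\in R+\operatorname{span}\{Z\}.$$

It carries no information about $U$ beyond $Uv'$. If $v'=0$, draw $Z$ independently, and the same inclusion holds. In either case, reveal $Z$, add its $N_i$ rows to $W$, and reveal $U^\top$ on the enlarged space $R(j,W)$.

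Once all components are processed, $U$ maps the $H$-part of every query into $R(j,W)$. Now reveal $U^\top$ on $R(j+1,W)$. This determines all answers of the round.

After $k$ rounds, $\hat x$ is a function of the revealed data, and $W$ is spanned by $\omega kN=M/2$ independent standard Gaussian vectors.

*Error estimate.* Let $R=R(k,W)$, and let $\Theta$ equal $I$ on $R$ and $-I$ on its orthogonal complement in $H$. Since $R$ is split, $\Theta\in\Gamma$. The map $U\mapsto\Theta U$ preserves the conditional law of $U$, and

$$\|x_U-x_{\Theta U}\|=2\operatorname{dist}(Y,R).$$

By the triangle inequality, the conditional expectation of $\|\hat x-x_U\|$ is at least $\operatorname{dist}(Y,R)$.

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto $V_k^\perp$ and $W^\perp$. The contraction $X\mapsto\Pi_1X\Pi_2$ annihilates $R$, so

$$\operatorname{dist}(Y,R)\ge\operatorname{dist}(y,V_k)\,\|\Pi_2c\|.$$

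Since $\mathbb E\|\Pi_2c\|\ge\mathbb E\|\Pi_2c\|^2=1/2$, we get $\mathbb E\|\hat x-x_U\|\ge\frac12\operatorname{dist}(y,V_k)$. Averaging over the seed, and then choosing a $U$ whose error is at least the average, completes the proof. □

All our examples are built on one cycle. Let $h=4k+4$, index the coordinates of $\mathbb R^h$ by $0,\dots,h-1$ modulo $h$, and define

$$(Sx)_i=x_{i+1},\qquad C=\tfrac12(S+S^\top),\qquad J=\tfrac12(S-S^\top).$$

The matrices $C$ and $J$ commute, and $C^2-J^2=I$. Both $C^2$ and $-J^2$ are positive semidefinite, so

$$s^2I\preceq s^2C^2-L^2J^2\preceq L^2I. \tag{10}$$

Let $E_j$ consist of the vectors supported on the indices $-j-1,\dots,j$. Both $C$ and $J$ map $E_j$ into $E_{j+1}$. For $\rho=e^{-\tau}$ with $\tau>0$, the vector $g=(1,\rho,\dots,\rho^{h-1})^\top$ satisfies

$$Cg\equiv(\cosh\tau)\,g,\qquad Jg\equiv-(\sinh\tau)\,g\pmod{E_0}, \tag{11}$$

and

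$$\operatorname{dist}(g,E_k)^2=\rho^{2k+2}\sum_{i=0}^{h/2-1}\rho^{2i}\ge\tfrac12\rho^{2k+2}\|g\|^2. \tag{12}$$

**Example 1** (Symmetric matrix, two cones). Let

$$G=\begin{pmatrix}sC&-LJ\\ LJ&-sC\end{pmatrix},\qquad D=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad V_j=E_j\times E_j,\qquad q=2.$$

Up to an orthogonal change of basis, $G$ consists of two cycles with alternating weights, the chain of Su, Schrieffer and Heeger [17]. It is symmetric, and $G^2$ is block diagonal with both blocks equal to $s^2C^2-L^2J^2$. Thus $G\in\mathcal S$ by (10).

By (11), $G$ acts modulo $V_0$ on the coefficients of $(\alpha_1g,\alpha_2g)$ through

$$B(\tau)=\begin{pmatrix}s\cosh\tau&L\sinh\tau\\-L\sinh\tau&-s\cosh\tau\end{pmatrix}.$$

Take $\tau=\tau_2$. Then $B(\tau_2)(1,-1)^\top=(1,1)^\top$, so $y=(g,-g)$ satisfies (9).

**Example 2** (Symmetric matrix, one cone). Keep $G$ and $V_j$ from Example 1, but take $q=1$, $D=I$ and $\tau=\tau_1$. The matrix $B(\tau_1)$ has trace $0$ and determinant $-1$. It therefore has a real eigenvector $(\alpha_1,\alpha_2)$ with eigenvalue $1$, and $y=(\alpha_1g,\alpha_2g)$ satisfies (9).

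These two examples explain the first two equations in (2). The rate for one cone is reached when an *eigenvalue* of $B(\tau)$ falls to one. The rate for two cones is reached when its smallest *singular value* falls to one.

**Example 3** (Nonsymmetric matrix, one cone). Take $q=1$, $G=sC+LJ$, $D=I$, $V_j=E_j$, $\tau=\tau_2$ and $y=g$. Then $G^\top G=s^2C^2-L^2J^2$, so $G\in\mathcal G$. Condition (9) follows from (2) and (11).

**Example 4** (Two positive eigenvalues, two cones). Keep $q$, $D$ and $V_j$ from Example 1, and let

$$G=pI-m\begin{pmatrix}C&-J\\J&-C\end{pmatrix}.$$

The block matrix is a symmetric involution, so $G\in\mathcal T$. Modulo $V_0$, the matrix $G-D$ acts on the coefficients of $(\alpha_1g,\alpha_2g)$ through

$$\begin{pmatrix}p-1-m\cosh\tau&-m\sinh\tau\\ m\sinh\tau&p+1+m\cosh\tau\end{pmatrix}.$$

Its determinant is $sL-1-(L-s)\cosh\tau$, which vanishes at $\tau=\tau_3$. A nonzero null vector gives a $y$ satisfying (9).

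**Theorem 3.** *Let $1<s<L$, $k\ge1$ and $\omega\ge2$.*

*(a) For symmetric matrices and one cone,*

$$\tfrac14\rho_1^{k+1}\le\mathcal E_k^\omega(\mathcal S,1)\le\frac{2L}{\sqrt{s^2-1}}\,\rho_1^{k-1}.$$

*(b) If $\mathcal A=\mathcal S$ and $r\ge2$, or if $\mathcal A=\mathcal G$ and $r\ge1$, then*

$$\tfrac14\rho_2^{k+1}\le\mathcal E_k^\omega(\mathcal A,r)\le\frac{L}{\sqrt{1-\rho_2^2}}\,\rho_2^{k+1}.$$

*(c) We have $\mathcal E_k^\omega(\mathcal T,1)=0$, whereas for $r\ge2$,*

$$\tfrac14\rho_3^{k+1}\le\mathcal E_k^\omega(\mathcal T,r)\le\frac{s+1}{s-1}\,\rho_3^{k}.$$

*The lower bounds also hold for $\omega=1$. Cones of dimension $128\,\omega(k+1)^3$ suffice for them.*

**Proof.** The upper bounds are Theorem 1 with $\ell=2$, Theorem 2 and Proposition 2.

In each example, $N\le8(k+1)$, so $2\omega kN^2<128\,\omega(k+1)^3$. By (12),

$$\operatorname{dist}(y,V_k)\ge\frac{\rho^{k+1}}{\sqrt2}\,\|y\|.$$

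Apply Lemma 4 to Example 2 for (a), to Examples 1 and 3 for (b), and to Example 4 for (c). □

The separation persists when products, or values of $F$, are counted one at a time.

**Corollary 1.** *Let $\mathcal N_r(\varepsilon)$ be the least $k$ with $\mathcal E_k^1(\mathcal S,r)\le\varepsilon$. As $\varepsilon\to0$, every limit point of $\mathcal N_r(\varepsilon)/\ln(1/\varepsilon)$ lies in*

$$\left[\sqrt{\frac{L^2-s^2}{s^2-1}},\ 2\sqrt{\frac{L^2-1}{s^2-1}}\,\right]\ \text{ if }r=1,\qquad\left[\frac{\sqrt{L^2-s^2+1}}{s-1},\ \frac{L+s}{s-1}\right]\ \text{ if }r\ge2.$$

**Proof.** The left endpoints follow from Theorem 3 and Proposition 1. For $r=1$, Algorithm 2 uses two products per round, and Proposition 1 bounds $2/\tau_1$. For $r\ge2$, use Algorithm 1 with $\ell=1$, for which

$$\frac{2}{\ln(1/\rho)}\le\frac{2}{1-\rho}=\frac{L+s}{s-1}.\qquad\square$$

Table 1 shows the size of the gap.

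**Table 1.** Optimal asymptotic number of rounds per decimal digit, $\ln10/\tau_i$, for the class $\mathcal S$ with $L=10$. The values are computed from (2) and rounded.

| $s$ | 2 | 1.1 | 1.01 | 1.001 |
|---|---|---|---|---|
| One cone | 13 | 50 | 162 | 512 |
| Two or more cones | 23 | 230 | 2302 | 23,026 |

**Remark 2.** *On the whole class $\mathcal G$, values of $F$ alone give no dimension-free rate. If products with $A^\top$ are forbidden, the proof of Lemma 4 does not need the condition on $G^\top$. Take $G=sS$, $D=I$, $\rho=1/s$ and $y=g$, and let $V_j$ consist of the vectors supported on $-j-1,\dots,-1$. Then $\operatorname{dist}(y,V_k)\ge\|y\|/\sqrt2$, so the worst-case relative error is at least $1/4$ for every $k$. This is the cyclic-shift obstruction known for linear systems; see [12].*

**Remark 3.** *The factor $\rho_2$ is also optimal for ordinary AVEs with $A\in\mathcal S$. Theorem 1 covers this case. For the lower bound, replace the $i$th large cone in Lemma 4 by a group of $N_iM+1$ scalar coordinates. Let $a_i$ be the all-ones vector of that group, and let $H_i$ be its orthogonal complement within the group. The signs of $x_U$ are again prescribed, and $\|x_U\|^2\le(NM+2)\|y\|^2$. The bound from Example 1 thus loses only a factor polynomial in $\omega$ and $k$.*

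## 6. Conclusions

We have found the optimal dimension-free convergence factors per round for SOCAVEs whose matrix has singular values in $[s,L]$, with $1<s<L$. For symmetric matrices, the low storage and the reliance on residual values of the MSCG method can be kept without positive definiteness. On two or more cones, the resulting factor $\rho_2$ cannot be improved by any adaptive or randomized method. The reduction to one cone, which is harmless for the convergence proof in [4], changes the optimal rate, while passing from two cones to more does not.

Two questions are not settled here: (i) the exact constants when products are counted singly, which Corollary 1 only brackets; (ii) the smallest dimension in which the lower bounds hold. Some growth with $k$ is necessary, because $n$ products determine $A$.
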